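# A NESTED-BALL PROOF OF CONVERGENCE FOR THE METHOD OF CONTRACTOR DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of T. Altman's convergence theorem for a backtracking method for the system $P(\mathbf x)=0$. The Jacobian is assumed bounded and uniformly continuous, with $\|P'(\mathbf x)^{\mathrm T}P(\mathbf x)\|\ge c\|P(\mathbf x)\|$, on a ball about $\mathbf x_0$ of radius at least $\|P(\mathbf x_0)\|/(c(1-q))$, where $q$ is the line search tolerance. Balls about the iterates, with radii proportional to the residuals, are nested and shrink geometrically. This yields the solution, the error estimate and linear convergence together.

The published statement has a wrong sign in an exponent and is false as printed. Our constant improves on the corrected one and is best possible for every $q\in(0,1)$.

## 1. INTRODUCTION

T. Altman [1] combined steepest descent with the contractor directions of M. Altman [2], and proved convergence to a solution without assuming a Lipschitz Jacobian (Theorem 2.1 of Ref. [1]). His proof estimates the residuals, compares the series of step lengths with an integral, and studies the line search along the resulting convergent sequence. It then argues in two cases, according to whether the step-sizes have a finite sum. We know of no later proof of this particular theorem.

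Its main hypothesis is now called the Polyak–Łojasiewicz inequality, and Polyak [3] used it for gradient methods with a Lipschitz gradient. The closest general results are those of Absil, Mahony and Andrews [4] and, for backtracking with $C^1$ functions, Noll and Rondepierre [5]. Applied here, their approach replaces the integral by a telescoping sum. One must still show separately that the limit is a solution, allowing for step-sizes that tend to zero.

The proof below needs no series estimate, no analysis of the line search at a limit point, and neither of the two cases. It rests on two observations. The center of a suitable ball never moves farther than its radius shrinks. Also, linearizing $P$ and then squaring bounds all step-sizes below by one positive constant.

Both observations have precedents. The first is the inequality behind Caristi's theorem [6] and Ref. [4], and Oymak and Soltanolkotabi [7] use it for least squares with a constant step. Linearizing the residual to control damping is familiar from Newton-type methods, see Eisenstat and Walker [8] and Polyak and Tremba [9]. Our contribution is to reduce Altman's theorem to these two observations and to determine its sharp constant.

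The proof occupies Lemmas 2.1 and 2.2 and Theorem 2.1. It is independent of Section 3, which deals with the misprint and with sharpness.

## 2. DESCRIPTION AND CONVERGENCE OF THE METHOD

Let $P$ map the closed Euclidean ball $B=B(\mathbf x_0,R)\subset\mathbb R^n$ into $\mathbb R^m$, and put $F=\|P\|^2$. As in Ref. [1], assume that the Jacobian $P'$ is bounded and uniformly continuous in $B$, and that for some $c>0$,

$$\|P'(\mathbf x)^{\mathrm T}P(\mathbf x)\|\ge c\|P(\mathbf x)\|,\qquad \mathbf x\in B. \tag{1}$$

The method is

$$\mathbf x_{i+1}=\mathbf x_i-\epsilon_ih_i,\qquad h_i=h(\mathbf x_i),\qquad h(\mathbf x)=\frac{\|P(\mathbf x)\|^2}{2\|P'(\mathbf x)^{\mathrm T}P(\mathbf x)\|^2}\,P'(\mathbf x)^{\mathrm T}P(\mathbf x), \tag{2}$$

with $h(\mathbf x)=0$ if $P(\mathbf x)=0$. Relations (1) and (2) give the only two properties of $h=h(\mathbf x)$ that we need:

$$\|h\|\le\frac{\|P(\mathbf x)\|}{2c},\qquad 2\langle P(\mathbf x),P'(\mathbf x)h\rangle=F(\mathbf x). \tag{3}$$

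Fix $q,\beta\in(0,1)$, and let

$$\Phi(\epsilon,h,\mathbf x)=\epsilon^{-1}\,|F(\mathbf x-\epsilon h)-(1-\epsilon)F(\mathbf x)|.$$

The step-size is $\epsilon_i=1$ if $\Phi(1,h_i,\mathbf x_i)\le qF(\mathbf x_i)$. Otherwise it is any $\epsilon_i\in(0,1)$ with

$$\beta qF(\mathbf x_i)\le\Phi(\epsilon_i,h_i,\mathbf x_i)\le qF(\mathbf x_i). \tag{4}$$

In Ref. [1], such a value is found by bisection of $(0,1)$. Finally, put

$$t_i=\sum_{j<i}\epsilon_j,\qquad a=\tfrac12(1-q),\qquad \rho(\mathbf x)=\frac{\|P(\mathbf x)\|}{c(1-q)},\qquad D(\mathbf x)=B(\mathbf x,\rho(\mathbf x)).$$

The first relation in (3) now reads $\|h\|\le a\rho(\mathbf x)$. Hence, all trial points $\mathbf x-\epsilon h$, $0\le\epsilon\le1$, lie in $D(\mathbf x)$.

**Lemma 2.1**

Let $D(\mathbf x)\subset B$, $0<\epsilon\le1$ and $\mathbf y=\mathbf x-\epsilon h$. If $\Phi(\epsilon,h,\mathbf x)\le qF(\mathbf x)$, then

$$\rho(\mathbf y)\le(1-a\epsilon)\rho(\mathbf x)\qquad\text{and}\qquad D(\mathbf y)\subset D(\mathbf x).$$

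*Proof.* We have $F(\mathbf y)\le(1-2a\epsilon)F(\mathbf x)\le(1-a\epsilon)^2F(\mathbf x)$. Taking square roots, the radius shrinks by at least $a\epsilon\rho(\mathbf x)$. The center moves by $\epsilon\|h\|\le a\epsilon\rho(\mathbf x)$. □

**Lemma 2.2**

There is a $\delta\in(0,1]$ such that $\Phi(\epsilon,h,\mathbf x)<\beta qF(\mathbf x)$ whenever $D(\mathbf x)\subset B$, $P(\mathbf x)\ne0$ and $0<\epsilon\le\delta$.

*Proof.* Let $M$ be a bound and $\omega$ the modulus of continuity of $P'$ in $B$, and put $d=P(\mathbf x-\epsilon h)-P(\mathbf x)$. Expanding $\|P(\mathbf x)+d\|^2$ and using the identity in (3), we get

$$F(\mathbf x-\epsilon h)-(1-\epsilon)F(\mathbf x)=2\langle P(\mathbf x),\,d+\epsilon P'(\mathbf x)h\rangle+\|d\|^2.$$

Since $\|h\|\le\rho(\mathbf x)\le R$, the mean value inequality gives $\|d+\epsilon P'(\mathbf x)h\|\le\omega(\epsilon R)\,\epsilon\|h\|$ and $\|d\|\le M\epsilon\|h\|$. Hence, by the inequality in (3),

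$$\Phi(\epsilon,h,\mathbf x)\le\left[\frac{\omega(\epsilon R)}{c}+\frac{M^2\epsilon}{4c^2}\right]F(\mathbf x). \tag{5}$$

The bracket does not depend on $\mathbf x$ and tends to $0$ with $\epsilon$. □

**Theorem 2.1**

Suppose that $P'$ is bounded and uniformly continuous in $B=B(\mathbf x_0,R)$, that condition (1) holds, and that

$$R\ge\rho(\mathbf x_0)=(2c)^{-1}[\tfrac12(1-q)]^{-1}\sqrt{F(\mathbf x_0)}. \tag{6}$$

Then method (2) is well defined, and its iterates remain in $B$ and converge to a solution $\mathbf x^*\in B$ of $P(\mathbf x)=0$. Moreover,

$$\|\mathbf x_i-\mathbf x^*\|\le\rho(\mathbf x_i)\le\rho(\mathbf x_0)\exp(-\tfrac12(1-q)t_i),\qquad t_i\ge i\delta, \tag{7}$$

with $\delta>0$ as in Lemma 2.2.

*Proof.* By condition (6), $D(\mathbf x_0)\subset B$. Suppose that $D(\mathbf x_i)\subset B$. If the unit step is rejected, then $P(\mathbf x_i)\neq0$. By Lemma 2.2 and the intermediate value theorem, condition (4) then has solutions, and all of them exceed $\delta$. Thus $\epsilon_i$ exists and $\epsilon_i\ge\delta$, and Lemma 2.1 gives

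$$D(\mathbf x_{i+1})\subset D(\mathbf x_i),\qquad \rho(\mathbf x_{i+1})\le e^{-a\epsilon_i}\rho(\mathbf x_i).$$

By induction, the closed balls $D(\mathbf x_i)$ are nested in $B$, with radii $\rho(\mathbf x_i)\le\rho(\mathbf x_0)e^{-at_i}\le\rho(\mathbf x_0)e^{-a\delta i}\to0$. Their common point $\mathbf x^*$ satisfies estimate (7), and $\|P(\mathbf x^*)\|=\lim c(1-q)\rho(\mathbf x_i)=0$. □

**Remark 2.1**

The theorem allows any solution of condition (4), and bisection does find one. It tests the midpoint, keeping the left half if $\Phi>qF$ and the right half if $\Phi<\beta qF$. Every right endpoint exceeds $\delta$. If the search never stopped, the intervals would shrink to a positive number at which, by continuity, both $\Phi\le\beta qF$ and $\Phi\ge qF$. This is impossible, since $F(\mathbf x_i)>0$.

**Remark 2.2**

Inexact directions, which are discussed in Ref. [1], are covered as well when bisection is used. Replace condition (1) and the formula for $h_i$ by

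$$\|h_i\|\le\frac{\|P(\mathbf x_i)\|}{2c},\qquad |\langle F'(\mathbf x_i),h_i\rangle-F(\mathbf x_i)|\le q'F(\mathbf x_i),$$

with a fixed $q'<q$. Lemma 2.1 is unchanged, and the bracket in (5) increases by $q'$. Hence $\Phi\le qF$ on some fixed interval $(0,\delta]$, where $\delta\le 1$. As in Remark 2.1, the right endpoints exceed $\delta$ and the search stops. Every midpoint exceeds $\delta/2$, so the conclusions of Theorem 2.1 hold with $t_i\ge i\delta/2$.

## 3. SHARPNESS OF THE ESTIMATE

In our notation, Theorem 2.1 of Ref. [1] assumes $R\ge K\rho(\mathbf x_0)$. It concludes that the iterates converge within $B$ to a solution $\mathbf x^*$, with

$$\|\mathbf x_i-\mathbf x^*\|\le K\rho(\mathbf x_0)e^{-at_i}. \tag{8}$$

Formulas (25) and (27) of that paper print $K=e^{-a}$, whereas its Lemma 2.1, on which the proof rests, gives $K=e^{a}$.

The printed sign cannot be right. Take $P(x)=x$, $x_0=1$, $c=1$ and $q=\frac14$. The printed condition allows $R=\frac43e^{-3/8}<1$, and that ball contains no solution.

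Our Theorem 2.1 proves the statement for $K=1$, hence for every $K\ge1$, including the corrected value $e^a$. We now show that it fails for every $K<1$, whatever the parameters of the method. The construction uses the familiar slow logarithmic twist of the plane, see John [10].

**Theorem 3.1**

Let $q,\beta,K\in(0,1)$. There are a smooth $P:\mathbb R^2\to\mathbb R$, a constant $c>0$ and a point $\mathbf x_0$ with the following properties. The Jacobian is bounded and uniformly continuous, condition (1) holds in the whole plane, and method (2) with bisection converges to a point $\mathbf x^*$ with

$$\|\mathbf x_0-\mathbf x^*\|>K\rho(\mathbf x_0).$$

Thus the iterates leave $B(\mathbf x_0,K\rho(\mathbf x_0))$, and estimate (8) fails at $i=0$.

*Proof.* Let $\lambda<q$ be a power of $\frac12$. By the intermediate value theorem, there is a $\kappa\in(1-q,1)$ with

$$1-\kappa+\tfrac14\lambda\kappa^2=q. \tag{9}$$

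Put $c=1-\lambda$ and $\rho_0=\kappa/(c(1-q))$. As $\lambda\to0$, we have $\kappa\to1-q$ and $\rho_0\to1$, so we may fix $\lambda$ with $K\rho_0<1$. Let

$$\mathbf w=(\cos\theta_0,\sin\theta_0),\quad \cos\theta_0=\kappa,\qquad \mathbf z_i=(1-\tfrac12\lambda\kappa)^i\,\mathbf w,\qquad \ell(u,v)=u.$$

Choose $N\ge1$ so large that $(1+\rho_0)\|\mathbf z_N\|<1-K\rho_0$. Let $S$ be the finite set of points $(1-\frac12\epsilon\kappa)\mathbf z_i$ with $0\le i<N$ and $\epsilon\in\{0,1,\frac12,\frac14,\dots,\lambda\}$. About $\mathbf z_0,\dots,\mathbf z_{N-1}$, take disjoint closed discs of a common radius $s_0$, each meeting $S$ only in its center.

Choose a smooth function $\theta(s)$ that equals $\theta_0$ near $s=0$, vanishes for $s\ge s_0/2$, and satisfies $|s\theta'(s)|\le\lambda$. A sufficiently slow smooth transition in the variable $\log s$ will do. Put $P=\ell$ outside the discs. In the disc about $\mathbf z_i$, with polar coordinates $(s,\varphi)$ centered there, put

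$$P=\ell(\mathbf z_i)+s\cos\psi,\qquad \psi=\varphi-\theta(s).$$

This function is affine with gradient $\mathbf w$ near each center, and it equals $\ell$ near each boundary circle. Hence $P$ is smooth, $P'$ is constant outside a compact set, and $P=\ell$ on $S$. In the polar frame,

$$\nabla P=(\cos\psi,-\sin\psi)+(s\theta'(s)\sin\psi,\,0).$$

Therefore $\|\nabla P\|\ge1-\lambda=c$ everywhere, which gives condition (1).

For $i<N$ we have $P(\mathbf z_i)=\kappa\|\mathbf z_i\|$ and $\nabla P(\mathbf z_i)=\mathbf w$, so $h(\mathbf z_i)=\frac12\kappa\mathbf z_i$. The trial points for $\epsilon=1,\frac12,\dots,\lambda$ belong to $S$, and for these values

$$\frac{\Phi(\epsilon,h(\mathbf z_i),\mathbf z_i)}{F(\mathbf z_i)}=\frac{|(1-\frac12\epsilon\kappa)^2-(1-\epsilon)|}{\epsilon}=1-\kappa+\tfrac14\epsilon\kappa^2.$$

By equation (9), the search rejects $1,\frac12,\dots,2\lambda$ as too large and accepts $\lambda$. Starting from $\mathbf x_0=\mathbf w$, we therefore get $\mathbf x_i=\mathbf z_i$ and $\rho(\mathbf x_i)=\rho_0\|\mathbf z_i\|$ for $i\le N$. Theorem 2.1, applied with $R=\rho_0$, gives a limit with $\|\mathbf x^*-\mathbf z_N\|\le\rho_0\|\mathbf z_N\|$. Hence,

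$$\|\mathbf x_0-\mathbf x^*\|\ge1-(1+\rho_0)\|\mathbf z_N\|>K\rho_0=K\rho(\mathbf x_0).\qquad\square$$

## 4. CONCLUDING REMARKS

Under the hypotheses of Theorem 2.1, the first inequality in (7) is a stopping test that requires only $c$, $q$ and the current residual. The remaining inequalities give the linear rate $\|\mathbf x_i-\mathbf x^*\|\le\rho(\mathbf x_0)e^{-a\delta i}$ without any Lipschitz condition, and they show that the case of summable step-sizes considered in Ref. [1] never occurs. Since Section 2 uses completeness but not compactness of $B$, it applies unchanged to maps between real Hilbert spaces.
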